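\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{A Counting Proof of Second-Order Efficiency for a General Sequential Sampling Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Hu and Zhuang (2022), the second-order expansion of the expected sample size for purely sequential, accelerated and $k$-at-a-time sampling. Earlier proofs pass through the limiting distribution of the overshoot. We instead write the stopping time as a count of short runs on one side of the boundary, so that its mean reduces to a sum of fixed-sample probabilities. The argument uses no renewal theorem, ladder variables, Anscombe theorem or uniform integrability theorem. Two point estimation problems serve as illustrations.
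\end{abstract}

\section{Introduction}

When the best sample size depends on an unknown parameter, one may estimate that parameter while sampling and let the estimate decide when to stop. Anscombe (1953) and Chow and Robbins (1965) did this for interval estimation, and Robbins (1959) for point estimation. Hall (1983) shortened the process by ending it with a single batch, and Mukhopadhyay and Wang (2020) by sampling in groups. Hu and Zhuang (2022) combined both devices in one scheme, $\mathcal M(\rho,k)$.

Let $W_1,W_2,\dots$ be i.i.d.\ and positive, with a continuous distribution function, finite moments of all orders, mean $\theta$ and variance $\tau^2$. The basic stopping rule is
\begin{equation}\label{t0}
t_0=\inf\Big\{n\ge m:\ n^{-1}\sum_{i=1}^nW_i\le\theta(n/n^*)^\delta l_1(n)\Big\},
\end{equation}
where $\delta>0$, $l_1(n)=1+l_0/n+o(1/n)$, and $n^*$ is the optimal fixed sample size. For integers $k\ge1$, put
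\begin{equation}\label{eta}
\eta(k)=\frac k2-\frac{\tau^2}{2\delta\theta^2}-\frac{l_0}{\delta}
-\frac1{\delta\theta}\sum_{n=1}^\infty\frac1nE\Big\{\sum_{i=1}^{kn}W_i-kn(1+\delta)\theta\Big\}^+ .
\end{equation}
The classical result is due to Woodroofe (1977). We do not assume it; it is recovered in Section 4.2.

\begin{theorem}\label{fixed}
Suppose that $P(W_1\le x)\le Bx^\alpha$ for all $x>0$, where $B,\alpha>0$. For fixed $m>(\alpha\delta)^{-1}$, we have $E[t_0-n^*]=\eta(1)+o(1)$ as $n^*\to\infty$.
\end{theorem}

Hu and Zhuang deduce their main theorem by citing Woodroofe's, so the work in their proof is done by nonlinear renewal theory. Woodroofe (1976, 1977) found the limit law of the overshoot at the boundary and derived the mean from it. Lai and Siegmund (1977, 1979) extended renewal theory to perturbed random walks; see also Hagwood and Woodroofe (1982) and the books of Woodroofe (1982) and Siegmund (1985).

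Later, Zhang (1988) and Nagai and Zhang (2006) compared the rule directly with a linear one. Their route is the most direct that we know. In the form given by Nagai and Zhang, it needs the linear renewal theorem, the nonlinear overshoot theorem and a uniform integrability theorem. The answer then appears as a ratio of ladder height moments, which fluctuation theory converts into the series in \eqref{eta}. Specializing these arguments to \eqref{t0} shortens their integrability estimates, but the overshoot limit must still be established and evaluated.

In this paper we avoid the overshoot. The proof has three parts:
\begin{itemize}
\item[(i)] up to a small mean error, the stopping time is a constant plus the number of indices at which $L+1$ consecutive checks of the rule fail;
\item[(ii)] the mean of that number is a sum of fixed-sample probabilities, which a normal approximation evaluates;
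\item[(iii)] the result is linear in the mean maximum of an $L$-step random walk, and Kac's (1954) formula for that mean gives the series in \eqref{eta} term by term.
\end{itemize}

The individual tools are classical. Replacing the boundary locally by a line is basic to all the work above. The closest in spirit is Woodroofe (1976), whose limits also involve the extremum of the resulting random walk. Occupation counts appear in Lai and Siegmund (1979) and Nagai and Zhang (2006, Section 4), and Edgeworth expansions were applied to boundary crossing by Woodroofe and Keener (1987). Our smoothing device is that of Esseen (1945); see Feller (1971, Chapter XVI). The contribution here is the reduction (i)--(iii). We prove the normal approximation and Kac's formula as well, so that the argument rests only on elementary probability and Fourier inversion.

Section 2 states the main theorem, and Section 3 applies it to two estimation problems. Section 4 contains the proofs, and Section 5 closes with some remarks.

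\section{The Sampling Scheme $\mathcal M(\rho,k)$}

Fix $0<\rho\le1$ and an integer $k\ge1$. Let $U_i=\sum_{j=(i-1)k+1}^{ik}W_j$ and $l_k(n)=1+l_0/(kn)+o(1/n)$. The scheme takes $t_1$ groups of size $k$ sequentially and then enlarges the sample to size $t_2$, where
\begin{equation}\label{rule}
\begin{split}
t_1&=\inf\Big\{n\ge m:\ (kn)^{-1}\sum_{i=1}^nU_i\le\theta\,[kn/(\rho n^*)]^\delta l_k(n)\Big\},\\
t_2&=\lceil kt_1/\rho\rceil .
\end{split}
\end{equation}
Limits are taken so that, for some fixed $r>1$,
\begin{equation}\label{limits}
m\to\infty,\qquad n^*=O(m^r),\qquad \limsup km/n^*<\rho .
\end{equation}
The following is Theorem 2.1 of Hu and Zhuang (2022).

\begin{theorem}\label{main}
Under \eqref{limits},
\begin{gather*}
E[kt_1-\rho n^*]=\eta(k)+o(1),\\
\rho^{-1}\eta(k)+o(1)\le E[t_2-n^*]\le\rho^{-1}\eta(k)+1+o(1).
\end{gather*}
For $\rho=1$ we have $E[t_2-n^*]=\eta(k)+o(1)$.
\end{theorem}

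We have corrected two misprints, without which the statement is false.

First, their formula for $\eta(k)$ has $\theta^2\tau^2$ in place of $\tau^2/\theta^2$. The latter is needed because $t_1$ is unchanged when the $W_i$ are rescaled. It is also the value used in their exponential example.

Second, their last limit condition reads $\limsup m/n^*<\rho$, although the pilot sample in \eqref{rule} has size $km$. For $k\ge2$ this would allow $m=\lceil3\rho n^*/4\rceil$, which forces $kt_1\ge3\rho n^*/2$. In both of their applications the condition is imposed on the actual pilot size, as in \eqref{limits}.

\section{Two Point Estimation Problems}

Let $X_1,X_2,\dots$ be i.i.d.\ with unknown location $\mu$ and scale $\sigma$, and let $\hat\sigma_n$ estimate $\sigma$. In both problems of Hu and Zhuang the ratio $n^*/\sigma$ is known. With $m$ counting pilot groups, their final sample size is
\begin{equation}\label{N}
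N=\lceil(kt+1)/\rho\rceil,\qquad t=\inf\{n\ge m:\ kn+1\ge\rho(n^*/\sigma)\hat\sigma_{kn+1}\}.
\end{equation}

\subsection{Minimum risk estimation of a normal mean}

Take $X_i\sim N(\mu,\sigma^2)$ and the loss $A(\bar X_n-\mu)^2+cn$. Then $n^*=\sigma\sqrt{A/c}$, with risk $2cn^*$. Let $\hat\sigma_n$ be the sample standard deviation.

\begin{theorem}\label{normal}
Under \eqref{limits}, $E[N-n^*]$ lies within $o(1)$ of the interval $[\eta_1(k)/\rho,\ \eta_1(k)/\rho+1]$, where
\[
\eta_1(k)=\frac{k-1}2-\frac12\sum_{n\ge1}n^{-1}E\{\chi^2_{kn}-3kn\}^+ .
\]
The risk of $\bar X_N$ is $2cn^*+c/(2\rho)+o(c)$.
\end{theorem}

\subsection{Bounded variance estimation of an exponential location}

Let $(X_i-\mu)/\sigma$ be standard exponential. The sample minimum $X_{n:1}$ has variance $\sigma^2/n^2$, so a target variance $d^2$ gives $n^*=\sigma/d$. Let $\hat\sigma_n=(n-1)^{-1}\sum_{i\le n}(X_i-X_{n:1})$.

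\begin{theorem}\label{expo}
Under \eqref{limits}, $E[N-n^*]$ lies within $o(1)$ of the interval $[\eta_2(k)/\rho,\ \eta_2(k)/\rho+1]$, where
\[
\eta_2(k)=\frac{k-1}2-\frac12\sum_{n\ge1}n^{-1}E\{\chi^2_{2kn}-4kn\}^+ .
\]
The variance of $X_{N:1}$ is $d^2+o(d^2)$.
\end{theorem}

\section{Proofs}

Section 4.1 is the complete proof of the main theorem. The other two subsections derive consequences of it.

\subsection{Proof of Theorem \ref{main}}

Put $\lambda=\rho n^*/k$ and $\ell=l_0/k$. The variables $\xi_i=U_i/(k\theta)$ have mean $1$ and variance $\nu^2=\tau^2/(k\theta^2)$. Write
\[
S_n=\xi_1+\dots+\xi_n,\qquad f(n)=n(n/\lambda)^\delta l_k(n),\qquad Z_n=f(n)-S_n .
\]
Then $t=t_1$ is the first $n\ge m$ with $Z_n\ge0$. It is finite almost surely, because $f(n)/n\to\infty$. We shall show that
\begin{equation}\label{goal}
Et=\lambda+\zeta-\frac1\delta\sum_{j=1}^\infty\frac1jE\{S_j-(1+\delta)j\}^++o(1),
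\qquad \zeta=\frac12-\frac{\nu^2}{2\delta}-\frac\ell\delta .
\end{equation}
Multiplying by $k$ gives the first assertion. The others follow because $0\le t_2-kt/\rho<1$, with $t_2=kt$ when $\rho=1$.

Let $w=\lambda^{7/12}$, and let $a,\dots,b$ be the integers in $[\lambda-w,\lambda+w]$. Throughout, $\lambda$ is large, so that \eqref{limits} gives $\lambda^\gamma\le m\le a$ for some fixed $\gamma\in(0,1)$.

We use two elementary estimates. For even $p$, expanding the power gives $E(S_n-n)^p=O(n^{p/2})$, and hence
\begin{equation}\label{markov}
P(|S_n-n|\ge x)\le C_p\,n^{p/2}x^{-p}\qquad(x>0).
\end{equation}
Also, $nl_k(n)=n+\ell+o(1)$ gives
\begin{equation}\label{slope}
f(n+1)-f(n)=(n/\lambda)^\delta\{1+\delta+o(1)\}\qquad(n\to\infty),
\end{equation}
where the $o(1)$ does not depend on $\lambda$.

The first two lemmas say that $Z_n$ crosses zero near $\lambda$ and seldom falls back.

\begin{lemma}\label{local}
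Let $D=\{|t-\lambda|>w/2\}$. Then $E[(t+\lambda)^q;D]\to0$ for every $q>0$.
\end{lemma}

\begin{proof}
On $D$, put $n=t$ if $t<\lambda$, and $n=t-1$ otherwise. Then $n\ge m$ and $|n-\lambda|\ge w/3$. Considering $n\le\lambda/2$ and $n>\lambda/2$ separately, we get $|n/\lambda-1|\ge e_n:=n^{-5/12}/6$. By the definition of $t$,
\[
S_n/n\le(1-e_n)^\delta l_k(n)\qquad\text{or}\qquad S_n/n>(1+e_n)^\delta l_k(n).
\]
Since $l_k(n)=1+O(1/n)$, either inequality implies $|S_n-n|\ge\delta n^{7/12}/7$. Also $t+\lambda\le3n^{1/\gamma}$. By \eqref{markov}, the expectation is therefore at most $C\sum_{n\ge m}n^{q/\gamma-p/12}$, which tends to zero if $p$ is large.
\end{proof}

\begin{lemma}\label{return}
Let $T_x=\inf\{n\ge a:Z_n\ge x\}$. There are finite constants $r_L\to0$, independent of $\lambda$ and $x$, such that
\[
\sum_{j\ge L}P(Z_{T_x+j}<x+1)\le r_L\qquad(L=0,1,\dots).
\]
\end{lemma}

\begin{proof}
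By \eqref{slope}, the increments of $f$ from $a$ onward are at least $1+\delta/2$. The $\xi_i$ that follow the stopping time $T_x$ are again i.i.d.\ with the original law. We may therefore take $r_L=\sum_{j\ge L}P\{S_j>(1+\delta/2)j-1\}$. The terms are $O(j^{-2})$ by \eqref{markov} with $p=4$.
\end{proof}

The next two lemmas evaluate fixed-sample probabilities. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $V$ be independent of the $\xi_i$, and be a fixed positive multiple of a variable with density proportional to $(\sin v/v)^4$. It has mean zero and finite variance. Its characteristic function $\omega$ is a rescaled fourfold convolution of the indicator of an interval, so it vanishes outside some $[-K,K]$.

\begin{lemma}\label{edge}
With $\beta=E(\xi_1-1)^3/6$, uniformly in $y$,
\[
P(S_n-n+V>y\nu\sqrt n)=\Phi(-y)+\frac{\beta}{\nu^3\sqrt n}(y^2-1)\phi(y)+O(1/n).
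\]
\end{lemma}

\begin{proof}
Let $\psi(s)=Ee^{is(\xi_1-1)}$. Taylor's theorem gives, on $[-K,K]$,
\[
\psi(s)=e^{-\nu^2s^2/2+\beta(is)^3}+O(s^4),\qquad\omega(s)=1+O(s^2).
\]
Since $\xi_1$ has no atoms, $|\psi(s)|<1$ for $s\ne0$. Hence $|\psi(s)|\le e^{-c_1s^2}$ on $[-K,K]$ for some $c_1\in(0,\nu^2/2]$. Now use the inequalities $|z_1^n-z_2^n|\le n|z_1-z_2|\max(|z_1|,|z_2|)^{n-1}$ and $|e^{iu}-1-iu|\le u^2/2$. They show that
\[
\Delta(s):=\omega(s)\psi(s)^n-\{1+n\beta(is)^3\}e^{-n\nu^2s^2/2}
\]
satisfies $|\Delta(s)|\le C(s^2+ns^4+n^2s^6)e^{-c_1ns^2}$ on $[-K,K]$. The same bound holds for $|s|>K$, where $\omega=0$.

The term subtracted in $\Delta$ is the Fourier transform of a signed measure whose mass on $(y\nu\sqrt n,\infty)$ is the stated approximation. By Fourier inversion, the error is at most $\pi^{-1}\int|\Delta(s)/s|\,ds=O(1/n)$.
\end{proof}

\begin{lemma}\label{count}
Let $G(x)=a+\sum_{n=a}^bP(Z_n<x)$. For each fixed real $x$,
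\[
G(x)=\lambda+\zeta+x/\delta+o(1).
\]
\end{lemma}

\begin{proof}
We first evaluate $EG(x+V)=a+\sum_{n=a}^bP(Z_n<x+V)$. Its $n$th term is the probability in Lemma \ref{edge} at $y_n=\{f(n)-n-x\}/(\nu\sqrt n)$. Put
\[
h=\frac{\delta}{\nu\sqrt\lambda},\qquad u_n=h(n-\lambda),\qquad n=\lambda(1+z).
\]
Uniformly for $a\le n\le b$, we have $f(n)=\lambda(1+z)^{1+\delta}+\ell+o(1)$ and $\lambda|z|^3\to0$. Since $(1+z)^{\delta+1/2}-(1+z)^{1/2}=\delta z+\delta^2z^2/2+O(|z|^3)$, it follows that
\[
y_n=u_n+\frac h\delta\Big\{\frac{\nu^2u_n^2}2+\ell-x+o(1)\Big\}.
\]
In particular $y_n-u_n=O(\lambda^{-1/3})$. Expanding the approximation of Lemma \ref{edge} about $u_n$ gives
\begin{equation}\label{term}
\begin{split}
P(Z_n<x+V)=\Phi(-u_n)&+\frac h\delta\,\phi(u_n)\Big\{x-\ell-\frac{\nu^2u_n^2}2+\frac\beta{\nu^2}(u_n^2-1)+o(1)\Big\}\\
&+O(\lambda^{-2/3}).
\end{split}
\end{equation}

Sum this over the $O(\lambda^{7/12})$ values of $n$. The remainders total $o(1)$. The middle terms form a Riemann sum with mesh $h\to0$ over a range that grows to the whole line. Its limit is $(x-\ell-\nu^2/2)/\delta$. For the first terms, the midpoint rule has error $O(h^2)=O(1/\lambda)$ per term, so
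\[
\sum_{n=a}^b\Phi(-u_n)=\int_{a-1/2}^{b+1/2}\Phi\{h(\lambda-s)\}\,ds+o(1)=\lambda-a+\tfrac12+o(1).
\]
For the last equality, move the upper limit by at most $1$ to make the interval symmetric about $\lambda$, at a cost of $o(1)$, and use $\Phi(u)+\Phi(-u)=1$. Thus
\begin{equation}\label{smooth}
EG(x+V)=\lambda+\zeta+x/\delta+o(1).
\end{equation}

It remains to remove $V$. The function $G$ is nondecreasing, and $G(y+1)-G(y)\le r_0$ for every $y$ by Lemma \ref{return}. Hence, for $0<\varepsilon<1$ and all real $v$,
\[
G(x-\varepsilon+v)-2r_0v^2/\varepsilon^2\le G(x)\le G(x+\varepsilon+v)+2r_0v^2/\varepsilon^2 .
\]
Indeed, monotonicity suffices if $|v|\le\varepsilon$, and otherwise $|G(x+v)-G(x)|\le r_0(1+|v|)\le2r_0v^2/\varepsilon^2$. Scale $V$ so that $EV^2\le\varepsilon^3$, set $v=V$, and take expectations. By \eqref{smooth},
\[
\limsup|G(x)-\lambda-\zeta-x/\delta|\le(\delta^{-1}+2r_0)\varepsilon,
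\]
and $\varepsilon$ is arbitrary.
\end{proof}

We now carry out the three steps described in the Introduction.

\medskip\noindent\emph{Step 1: the stopping time as a count.}
Fix an integer $L\ge1$. Let $J_n$ be the indicator that $Z_n,\dots,Z_{n+L}$ are all negative, and put
\[
H=a+L+\sum_{n=a}^bJ_n .
\]
Outside $D$ we have $a+L\le t\le b$ and $t=T_0$. There $J_n=1$ for $a\le n<t-L$, and $J_n=0$ for $t-L\le n\le t$. Consequently
\[
0\le H-t=\sum_{t<n\le b}J_n\le\sum_{j>L}I(Z_{T_0+j}<0)\qquad\text{outside }D.
\]
Since $0\le H\le2\lambda$ everywhere, Lemmas \ref{local} and \ref{return} give
\begin{equation}\label{step1}
|Et-EH|\le r_L+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the mean of the count.}
Let $Y_j=(1+\delta)j-S_j$, with $Y_0=0$, and let $M_L=\max_{0\le j\le L}Y_j$. By \eqref{slope}, for $a\le n\le b$,
\[
\max_{0\le j\le L}Z_{n+j}=Z_n+M_L^{(n)}+o(1).
\]
Here $M_L^{(n)}$ is the copy of $M_L$ built from $\xi_{n+1},\dots,\xi_{n+L}$, which is independent of $Z_n$. The $o(1)$ has a nonrandom bound that is uniform in $n$. So for each $\varepsilon>0$ and all large $\lambda$,
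\[
EG(-M_L-\varepsilon)\le EH-L\le EG(-M_L+\varepsilon).
\]
We have $0\le M_L\le(1+\delta)L$, and $G-\lambda$ stays bounded on bounded intervals by monotonicity and Lemma \ref{count}. Apply that lemma with bounded convergence, and then let $\varepsilon\to0$:
\begin{equation}\label{step2}
EH=\lambda+\zeta+L-EM_L/\delta+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: Kac's formula.}
We recall the classical cyclic argument, which goes back to Dyson (see Kac, 1954). If $Y_j\le0$, then $M_j=M_{j-1}$. If $Y_j>0$, then $M_j=Y_1+M_{j-1}^{(1)}$. A cyclic shift of $\xi_1,\dots,\xi_j$ shows that $(M_{j-1}^{(1)},Y_j)$ and $(M_{j-1},Y_j)$ have the same law. Using this, and then exchangeability,
\[
EM_j-EM_{j-1}=E[Y_1;Y_j>0]=\frac1jE\{Y_j\}^+=\delta+\frac1jE\{-Y_j\}^+ .
\]
Summing over $j\le L$ yields
\[
L-\frac{EM_L}\delta=-\frac1\delta\sum_{j=1}^L\frac1jE\{S_j-(1+\delta)j\}^+ .
\]
The full series converges, since $E\{S_j-(1+\delta)j\}^+\le E(S_j-j)^4/(\delta j)^3=O(1/j)$. Substitute into \eqref{step2} and use \eqref{step1}. Letting first $\lambda\to\infty$ and then $L\to\infty$ proves \eqref{goal}, and with it Theorem \ref{main}.\ \rule{0.5em}{0.5em}

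\subsection{Proof of Theorem \ref{fixed}}

Here $k=\rho=1$ and $\lambda=n^*$. Choose $\gamma\in(0,1)$ so small that $m\alpha\{\delta-\gamma(1+\delta)\}>1$. Let $t'$ be the rule with pilot size $\lceil\lambda^\gamma\rceil$, to which Section 4.1 applies.

We have $t_0\le t'$, with equality unless $t_0<\lambda^\gamma$. In that case each of $W_1,\dots,W_m$ is at most $\theta f(t_0)\le C\lambda^{\gamma(1+\delta)-\delta}$. This has probability $o(1/\lambda)$ by the choice of $\gamma$. Lemma \ref{local} now gives
\[
0\le E[t'-t_0]\le2\lambda P(t_0<\lambda^\gamma)+E[t';t'>2\lambda]\to0.\qquad\rule{0.5em}{0.5em}
\]

\subsection{Proofs of Theorems \ref{normal} and \ref{expo}}

We use three standard distributional facts.
\begin{itemize}
\item In the normal case, $(n-1)\hat\sigma_n^2/\sigma^2$, $n\ge2$, are the partial sums of i.i.d.\ $\chi_1^2$ variables, by Helmert's transformation.
\item In the exponential case, $2(n-1)\hat\sigma_n/\sigma$, $n\ge2$, are jointly distributed as the partial sums of i.i.d.\ $\chi_2^2$ variables (Lombard and Swanepoel, 1978).
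\item In both cases, the estimator of $\mu$ at time $n$ is independent of $(\hat\sigma_2,\dots,\hat\sigma_n)$.
\end{itemize}
Thus $t$ in \eqref{N} is a rule of the form \eqref{rule}, with $(\theta,\tau^2,\delta,l_0)$ equal to $(1,2,2,2)$ and $(2,4,1,1)$ respectively. In each case $\eta_i(k)=\eta(k)+1$, so Theorem \ref{main} gives the claims about $EN$.

By the independence just noted, the normal risk and the exponential variance are
\begin{equation}\label{risk}
2cn^*+cE[(N-n^*)^2/N]\qquad\text{and}\qquad d^2\big\{2E[(n^*/N)^2]-(E[n^*/N])^2\big\}.
\end{equation}
Outside $D$, the ratio $N/n^*$ tends to $1$ uniformly. By Lemma \ref{local}, $D$ contributes $o(1)$ to each expectation in \eqref{risk}. This completes the proof of Theorem \ref{expo}.

For the risk, note that outside $D$ we have $0\le Z_t\le f(t)-f(t-1)=O(1)$. Hence, uniformly there,
\[
S_t-t=f(t)-t+O(1)=\{\delta+o(1)\}(t-\lambda)+O(1).
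\]
On $D$ we have $0<S_t\le Ct^{1+\delta}$, so Lemma \ref{local} applies again. Wald's second identity states that $E(S_t-t)^2=\nu^2Et$ for any stopping time of finite mean (Chow, Robbins and Teicher, 1965). It therefore yields $E(t-\lambda)^2\sim\nu^2\lambda/\delta^2$. Since $N-n^*=k(t-\lambda)/\rho+O(1)$, we obtain $E[(N-n^*)^2/N]\to k\nu^2/(\rho\delta^2)=1/(2\rho)$.\ \rule{0.5em}{0.5em}

\section{Concluding Remarks}

The counting argument explains each term of $\eta(k)$. The term $k/2$ is the continuity correction from the midpoint rule. The variance term is the quadratic Taylor coefficient of the standardized boundary, and $l_0$ translates that boundary. The series accounts for indices after stopping at which the rule would have asked for more data. Skewness enters \eqref{term} but sums to zero.

Nonlinear renewal theory gives more than we prove here: it allows random perturbations, needs fewer moments, and identifies the law of the overshoot. None of this is needed for the expected sample size of $\mathcal M(\rho,k)$. Nor does Theorem \ref{main} need the bound $P(W_1\le x)\le Bx^\alpha$ assumed by Hu and Zhuang, which we used only for a fixed pilot size.

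\end{document}
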